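# Sharp Dimension Threshold for Ordinal Embedding of Manifold Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimensions in which triplet comparisons identify data lying on a manifold. An embedding that respects all comparisons is known to be unique up to similarity when the data fill an open set, an assumption that excludes data of low intrinsic dimension. For a $k$-dimensional manifold in $\mathbb R^d$ and embeddings into $\mathbb R^D$, we prove uniqueness whenever $\max(d,D)<k(k+3)/2$, and we show that this threshold is exact. Beyond it the failures are exceptional, since a generic manifold is identified for all $d$ and $D$. In both cases, every comparison-preserving embedding of $n$ random points into the space they span has root mean square error of order $n^{-2}$, and no estimator attains a better rate.

## 1. Introduction

Ordinal embedding places items in Euclidean space using only answers to the question of which of two items is closer to a third. It underlies non-metric multidimensional scaling [1, 2], learning from human judgments [3], and training with the triplet loss [4]. Its basic theoretical question, which goes back to Shepard [1], is whether the comparisons determine the configuration up to similarity. Kleindessner and von Luxburg [5] proved this for quadruple comparisons among points filling an open domain, and Arias-Castro [6] extended it to triplets. Arias-Castro, Berenfeld and Kane [7] reduced the assumption to the existence of an interior point, and Coda and Arias-Castro [8] treated data and embeddings that both lie on a sphere. For $n$ random points in a domain of $\mathbb R^d$, the error bounds stated in [6] are $(\log n/n)^{1/d}$ for quadruples and $(\log n/n)^{1/(2d)}$ for triplets, while experiments of Ellenberg and Jain [9] suggest $n^{-2}$. Arbitrary configurations can be recovered from noisy answers if a known link function ties the noise to the distances [10], but this uses more than order information. To our knowledge, it has remained open whether comparisons identify data on a general curved manifold, even a surface in $\mathbb R^3$.

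We answer this question. For manifolds of dimension $k\ge2$, uniqueness holds as long as both the ambient and the embedding dimension are below $k(k+3)/2$, and it can fail as soon as one of them reaches this value. A generic manifold is identified in all dimensions. The proof expands the distortion of squared distances beyond its linear term and shows that any nonzero correction needs $k(k+3)/2$ dimensions. Distortions of this kind were studied for the line by von Neumann and Schoenberg [11], and the same number is the dimension required by the free maps of Nash [12]. We then obtain the optimal finite-sample rate $n^{-2}$ by analyzing the semi-hard triplets [4], whose distance gap falls within a small margin.

## 2. Preliminary

Let $M\subset\mathbb R^d$ be a compact connected $C^\infty$ submanifold of dimension $k\ge2$, with or without boundary, and let $M^\circ=M\setminus\partial M$. We assume throughout that every nonempty open subset of $M$ has the same affine hull as $M$. This is automatic if $M$ is real analytic. Put
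$$k_*:=k(k+3)/2.$$
The sample $X=(X_1,\dots,X_n)$ is i.i.d. from a law $\mu$ whose density $\rho$, relative to the volume measure of $M$, is bounded above and away from zero.

A map $f$ into $\mathbb R^D$ is *weakly isotonic* if $|x-y|<|x-z|$ implies $|f(x)-f(y)|\le|f(x)-f(z)|$. We call $Y=(Y_1,\dots,Y_n)$ an *exact embedding* if $X_i\mapsto Y_i$ is weakly isotonic and not constant. A *similarity* multiplies all distances by one positive number. An *infinitesimal similarity* is a map $z\mapsto b+(\lambda I+A)z$ with $A$ skew-symmetric.

For a triple $x=(x_1,x_2,x_3)$ with anchor $x_2$, define the gap $\Delta(x):=|x_3-x_2|^2-|x_1-x_2|^2$. Its gradients are $G_1=2(x_2-x_1)$, $G_2=2(x_1-x_3)$ and $G_3=2(x_3-x_2)$, and
$$\Delta(x+v)=\Delta(x)+\ell(x;v)+\Delta(v),\qquad \ell(x;v):=\sum_{a=1}^3\langle G_a,v_a\rangle. \tag{1}$$
A triple in $M^3$ is a *tie* if $\Delta=0$. It is *regular* if each $G_a$ has a nonzero component tangent to $M$ at $x_a$. Three distinct, sufficiently close points form a regular triple.

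Following the usage in rigidity theory [13], we call $M$ *generic* if, at some point of $M^\circ$, it has a local parametrization whose Taylor coefficients of positive order are algebraically independent over $\mathbb Q$. For example, apply to any $M$ the map $z\mapsto z+\eta\sum_\gamma\xi_\gamma z^\gamma/\gamma!$, with $\eta>0$ small and $\xi_\gamma$ i.i.d. uniform on $[-1,1]^d$. Any finitely many Taylor coefficients then have a joint density, so the image is almost surely generic.

For a symmetric kernel $H$, consider the quadratic form $\nu\mapsto\iint H\,d\nu\,d\nu$ on finitely supported signed measures of total mass zero. Let $\mathrm{ind}_+(H)$ and $\mathrm{ind}_-(H)$ be the largest dimensions of subspaces on which it is positive and negative definite. Upper bounds on these indices are preserved under restriction, changes of variable and pointwise limits.

Constants $c,C>0$ may depend on $M$, $\mu$ and $D$, and may change between lines.

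## 3. Main Results

We first study maps defined on all of $M$. The following packing argument is adapted from [6, Lemma 4].

**Lemma 3.1.** *Let $P$ be $\delta$-dense in $M$, and let $f:P\to\mathbb R^D$ be weakly isotonic with image of diameter at most one. If $\max(|x-y|,\delta)\le r\le1/2$, then $|f(x)-f(y)|\le C(\log(1/r))^{-1/D}$. In particular, weakly isotonic maps on $M$ are continuous.*

*Proof.* Put $z_0=y$ and $z_1=x$. For each $l\ge2$ with $4^lr\le\operatorname{diam}(M)/2$, connectedness gives $z_l\in P$ whose distance from $x$ is within $r$ of $4^lr$. Then $|z_l-z_{l-1}|<|z_l-z_{l'}|$ for $1\le l<l'$. By induction, the points $f(z_l)$, $l\ge1$, are pairwise at distance at least $|f(x)-f(y)|$. A volume bound gives the inequality.

A weakly isotonic map on $M$ is locally bounded, by comparison with any fixed second point. It is therefore bounded, and the inequality applies after rescaling. ∎

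Call a kernel $H$ on $M^\circ$ *ordinal* if it is continuous, symmetric, of finite rank and zero on the diagonal, and if every point has a neighborhood in which $|x-y|=|x-z|$ implies $H(x,y)=H(x,z)$.

**Lemma 3.2.** *For an ordinal kernel $H$, there is a smooth function $h$ on some interval $[0,\delta)$ such that every point of $M^\circ$ has a neighborhood on which*
$$H(x,y)=h(|x-y|^2).$$
*If the Taylor series of $h$ at $0$ is a polynomial, then $h$ equals this polynomial near $0$.*

*Proof.* Fix a small connected open set $O\subset M^\circ$. The Morse lemma with parameters gives coordinates $y(x,\xi)$ around each $x\in O$, smooth in $(x,\xi)$, such that $|y(x,\xi)-x|=|\xi|$. Here $\xi$ ranges over a small ball of $\mathbb R^k$, and we shrink $O$ so that its diameter is less than half the radius of this ball. By assumption, $H(x,y(x,\xi))=g(x,|\xi|)$ for some function $g$.

Fix $r>0$ and let $x'\ne x$ be sufficiently close to $x$. The function
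$$y\mapsto|y-x'|^2-r^2=|x'-x|^2-2\langle y-x,x'-x\rangle$$
takes both signs on $\{y(x,\xi):|\xi|=r\}$. This set is connected because $k\ge2$. Hence some $y$ is at distance $r$ from both points, and $g(x,r)=H(y,x)=H(y,x')=g(x',r)$. It follows that $H(x,y)=h(|x-y|^2)$ on $O\times O$, with $h$ continuous. Overlapping neighborhoods give the same germ of $h$ at $0$, so this germ is the same throughout $M^\circ$.

Let $\mathcal W$ be the finite-dimensional span of the functions $H(\cdot,y)|_O$, $y\in O$. For $w\in C_c^\infty(O)$, the average
$$\int H(x,y)w(y)\,dy=\int h(|\xi|^2)\,w(y(x,\xi))\,J(x,\xi)\,d\xi$$
is smooth in $x$, where $J$ is the Jacobian. These averages form a dense subspace of $\mathcal W$, hence all of it. By finite rank and symmetry, $H$ is smooth on $O\times O$. Thus $s\mapsto h(s^2)$ is smooth and even, and Whitney's theorem [14] shows that $h$ is smooth up to $0$.

For the last claim, subtract the polynomial, so that all derivatives of $h$ vanish at $0$. Let $\mathcal W_x$ consist of the members of $\mathcal W$ that vanish to infinite order at $x$, and choose $x_0\in O$ minimizing $\dim\mathcal W_x$. Finitely many derivatives cut out $\mathcal W_{x_0}$. By minimality, the same derivatives have constant rank and cut out $\mathcal W_x$ for $x$ near $x_0$. So $\mathcal W_x$ has a basis depending smoothly on $x$.

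For a basis element $w_x$, differentiating the identities $(\partial^\gamma w_x)(x)=0$ shows that the $x$-derivatives of $w_x$ also lie in $\mathcal W_x$. Hence $\mathcal W_x$ is constant near $x_0$, and its members vanish near $x_0$. One of them is $H(\cdot,x_0)$, so $h=0$ near $0$. ∎

The next lemma computes how many dimensions a nonlinear term requires.

**Lemma 3.3.** *For $j\ge2$, both indices of the kernel $|x-y|^{2j}$ on $\mathbb R^p$ are at least $p$, and one of them is at least $p(p+3)/2$.*

*Proof.* Any finitely many moments of positive order of a measure of mass zero can be prescribed freely. The indices are therefore those of the matrix of coefficients of $x^\gamma y^{\gamma'}$ with $|\gamma|,|\gamma'|\ge1$. This matrix is a direct sum of blocks that pair degree $i$ with degree $2j-i$.

The part of bidegree $(j,j)$ is
$$(-1)^j\sum_{0\le l\le j/2}c_l\,|x|^{2l}|y|^{2l}\langle x,y\rangle^{j-2l},\qquad c_l>0.$$
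Each summand is positive semidefinite, and the summand $l=0$ is positive definite. The middle block is thus definite, of size $\binom{p+j-1}{j}\ge p(p+1)/2$.

The part of bidegree $(1,2j-1)$ is $-2j\langle x,y\rangle|y|^{2j-2}$, which has rank $p$. Together with its transpose, it contributes $p$ further eigenvalues of each sign. ∎

**Proposition 3.4.** *Let $H$ be an ordinal kernel whose function $h$ is not linear near $0$.*

*(a) One index of $H-h'(0)|x-y|^2$ is at least $k_*$.*

*(b) If $M$ is generic, both indices of $H$ are positive and one exceeds $d$.*

*Proof.* (a) By Lemma 3.2, $h(t)-h'(0)t=at^j+O(t^{j+1})$ with $a\ne0$ and $j\ge2$. Evaluate the kernel at $y(x,r\xi)$ and $y(x,r\xi')$, and divide by $r^{2j}$. As $r\to0$, the result converges pointwise to $a|\xi-\xi'|^{2j}$. Apply Lemma 3.3 with $p=k$.

(b) Translate the generic point to the origin. Let $x(u)$ be the generic parametrization and $\hat x(u)$ its Taylor series. Call a formal series $F\in\mathbb R[[z_1,\dots,z_d]]$ *small* if there is $C_F$ such that, for every $L$, its coefficients of degree at most $L$ are polynomials over $\mathbb Q$ in at most $L/2+C_F$ real numbers. Polynomials are small, and so are derivatives of small series. We claim that
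$$F\text{ small and }F(\hat x)=0\quad\Longrightarrow\quad F=0. \tag{2}$$

Suppose that some $(\partial_iF)(\hat x)$ is nonzero, with vanishing order $e$. By algebraic independence, for each $l\ge1$ there is a derivation $\delta_l$ of $\mathbb R$ over $\mathbb Q$ that sends the coefficient of $u_1^l$ in $\hat x_i$ to $1$ and all other coefficients of $\hat x$ to $0$. Take $L>(L+e)/2+C_F$. By linear algebra, some nontrivial combination $\delta=\sum_{l\le L}a_l\delta_l$ annihilates all coefficients of $F$ of degree at most $L+e$. Applying $\delta$ coefficientwise to $F(\hat x)=0$ gives
$$(\delta F)(\hat x)+(\partial_iF)(\hat x)\sum_{l\le L}a_lu_1^l=0.$$
The first term vanishes to order greater than $L+e$, while the second has order at most $L+e$. This is a contradiction. So all $(\partial_iF)(\hat x)$ vanish, and by induction all derivatives of $F$ vanish at $0$. This proves (2).

Let $y(s)=x(s,0,\dots,0)$. Since $H$ has finite rank, there is a relation
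$$\sum_{m\le N}c_m\,\partial_s^mH(x,y(s))\big|_{s=0}=0,\qquad c_N\ne0,$$
valid for $x\in M$ near $0$. Let $\hat h$ be the Taylor series of $h$. The chain rule turns the relation into $F(\hat x)=0$, where
$$F(z)=\sum_{m\le N}\hat h^{(m)}(|z|^2)P_m(z),\qquad \deg P_m\le m,\qquad P_N(z)=c_N(-2\langle z,y'(0)\rangle)^N.$$
The coefficients of $F$ up to degree $L$ involve only the fixed polynomials $P_m$ and the coefficients of $\hat h$ up to order $L/2+N$. Hence $F$ is small, and $F=0$.

Restrict $F$ to a plane containing $y'(0)$ and use polar coordinates $(r,\theta)$. The coefficient of $e^{iN\theta}$ is a nonzero multiple of $r^N\hat h^{(N)}(r^2)$. Thus $\hat h$ is a polynomial. By Lemma 3.2, $h$ agrees near $0$ with this polynomial, whose degree $j$ must be at least $2$.

By (2), no nonzero polynomial vanishes on a neighborhood $O$ of $0$ in $M$. Moments can therefore be prescribed freely on $O$, so the polynomial kernel $h(|x-y|^2)$ has the same indices on $O$ as on $\mathbb R^d$. Its rescaled dilations converge to a nonzero multiple of $|x-y|^{2j}$. Apply Lemma 3.3 with $p=d$. ∎

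We can now prove the uniqueness theorem.

**Theorem 3.5.** *Suppose that $\max(d,D)<k(k+3)/2$, or that $M$ is generic and $D$ is arbitrary. Then every nonconstant weakly isotonic map $f:M\to\mathbb R^D$ is a similarity.*

*Conversely, if $d,D>k$ and $\max(d,D)\ge k(k+3)/2$, there are a real analytic $M\subset\mathbb R^d$ of dimension $k$ and a map $f:M\to\mathbb R^D$ that preserves the order of all pairwise distances and is not a similarity.*

*Proof.* The map $f$ is continuous by Lemma 3.1. Let $x,y,z\in M^\circ$ be close, with $|x-y|=|x-z|>0$. Each of $y$ and $z$ is a limit of points strictly closer to $x$, so $|f(x)-f(y)|=|f(x)-f(z)|$. Hence $H(x,y)=|f(x)-f(y)|^2$ is ordinal.

Put $\lambda=h'(0)\ge0$. The quadratic form of $H-\lambda|x-y|^2$ is
$$2\lambda\Big|\int x\,d\nu\Big|^2-2\Big|\int f\,d\nu\Big|^2,$$
so its indices are at most $d$ and $D$. Also $\mathrm{ind}_+(H)=0$. Under either hypothesis, Proposition 3.4 forces $h(t)=\lambda t$ near $0$.

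On each small open subset of $M^\circ$, the map $f$ is therefore the restriction of a unique affine map on the affine hull of $M$, and this map multiplies distances by $\sqrt\lambda$. Overlapping subsets give the same affine map. By connectedness and continuity it agrees with $f$ on $M$, and $\lambda>0$ because $f$ is not constant.

For the converse, let $M_0\subset\mathbb R^{k+1}$ be a closed cap of angular radius $\pi/8$ in the unit sphere. The Veronese map $v(x)=xx^\top-I/(k+1)$ embeds $M_0$ in the traceless symmetric matrices, a Euclidean space of dimension $k_*$. With $t=|x-y|^2$,
$$|v(x)-v(y)|^2=2-2\langle x,y\rangle^2=2t-t^2/2.$$
This is strictly increasing and nonlinear on the range of $t$. If $D\ge k_*$, take $M=M_0$ and $f=v$. If $d\ge k_*$, take $M=v(M_0)$ and $f=v^{-1}$. ∎

Samples from $M_0$ and their images in $v(M_0)$ give identical answers to all comparisons, so no procedure can tell these two shapes apart.

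**Corollary 3.6 (Uniform Consistency).** *Assume either hypothesis of Theorem 3.5, let $D\ge d$, and regard $\mathbb R^d$ as a subspace of $\mathbb R^D$. Then almost surely*
$$\sup_Y\inf_S\max_i|SY_i-X_i|\to0,$$
*where $Y$ ranges over exact embeddings in $\mathbb R^D$ and $S$ over similarities.*

*Proof.* The sample becomes dense almost surely. Take any sequence of exact embeddings, normalized to have diameter one and to contain the origin. By Lemma 3.1 and the Arzelà–Ascoli argument, every subsequence has a further subsequence that converges, uniformly on the sample points, to a continuous map on $M$. This map is weakly isotonic and its image has diameter one, so it is a similarity. ∎

**Corollary 3.7 (Infinitesimal Rigidity).** *Suppose that $M$ affinely spans $\mathbb R^d$, and that $d<k_*$ or $M$ is generic. Let $V:M^\circ\to\mathbb R^d$ be continuous, with $\ell(x;(V(x_a))_a)=0$ at every regular tie in $(M^\circ)^3$. Then $V$ is an infinitesimal similarity.*

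*Proof.* The kernel $H(x,y)=\langle x-y,V(x)-V(y)\rangle$ is ordinal. For every $\lambda$, the form of $H-\lambda|x-y|^2$ is $-2\langle\int x\,d\nu,\int(V-\lambda x)\,d\nu\rangle$, and both of its indices are at most $d$. Proposition 3.4 gives $H=\lambda|x-y|^2$ locally, for some $\lambda$.

Near a point $x_0$, the field $U(x)=V(x)-V(x_0)-\lambda(x-x_0)$ then satisfies $\langle U(x),y-x_0\rangle=-\langle U(y),x-x_0\rangle$. The vectors $y-x_0$ span $\mathbb R^d$, so $U(x)=A(x-x_0)$ with $A$ skew-symmetric. The local affine maps agree on overlaps. ∎

Finally, we turn to the rate of convergence. For the rest of this section, we assume the hypotheses on $M$ in Corollary 3.7, take $D=d$, and let $n$ be sufficiently large. We use a margin
$$\alpha=\tau/n^2,\qquad 1\le\tau\le\sqrt n.$$
Call a subset of $M^3$ *thin* if, whenever two coordinates are fixed, its section has $\mu$-measure at most $C_0\alpha$. The part of a compact set of regular triples on which $|\Delta|<\alpha$ is thin, with $C_0$ depending on the compact set. Indeed, locally $\Delta$ has a derivative bounded away from zero along a coordinate of each $x_a$.

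**Lemma 3.8.** *There are $c_0,c_1>0$ with the following property. Let $E$ be the thin set of triples with $0<|\Delta|<\alpha$ whose three tangential gradients have length at least $c_0$. For a unit vector $e\in\mathbb R^d$, let*
$$E_e=\{x\in E:\ \operatorname{sgn}(\Delta)\langle G_1,e\rangle\le-2c_0\}.$$
*Then the section of $E_e$ over any $x_1\in M$ has $\mu^2$-measure at least $c_1\alpha$.*

*Proof.* Fix $(x_1,e)$. A short arc from $x_1$ into $M^\circ$ contains points $x_2,x_3$ that complete a regular tie. By the implicit function theorem, every nearby $x_2$ can be completed to a regular tie by adjusting $x_3$. No open subset of $M$ lies in a hyperplane, so we can arrange that $\langle G_1,e\rangle\ne0$.

Near this tie, each of the windows $0<\Delta<\alpha$ and $-\alpha<\Delta<0$ has a section of measure at least $c\alpha$, and one of the two has the required sign. This holds uniformly in a neighborhood of $(x_1,e)$. Compactness completes the proof. ∎

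**Lemma 3.9.** *Let $I_1,I_2,I_3$ be disjoint sets of indices, and let $\psi:M^3\to[-1,1]$ vanish outside a thin set. Define*
$$F(x,y)=\sum_{l\in I_3}\Big[\psi(x,y,X_l)-\int\psi(x,y,z)\,d\mu(z)\Big],\qquad a(x)=(F(x,X_j))_{j\in I_2},\qquad R=\int aa^\top d\mu.$$
*Then, with $C$ depending only on $C_0$,*
$$\mathbb E\|R\|\le\frac{C\tau^{3/2}}n,\qquad \mathbb E\sup_{\|v\|_\infty\le1}\sum_{i\in I_1}|\langle a(X_i),v\rangle|\le Cn\tau^{3/4}.$$

*Proof.* Put $\lambda=C_0\tau/n\le1$. Let $N(x,y)$ count the $l\in I_3$ for which $(x,y,X_l)$ lies in the thin set. It is binomial with mean at most $\lambda$, and $\int N\,d\mu(x)\le\lambda$ always. Since $|F|\le N+\lambda$,
$$R_{jj}\le4\lambda+2T_j,\qquad T_j=\int N(x,X_j)\big(N(x,X_j)-1\big)\,d\mu(x).$$
The Cauchy–Schwarz inequality gives $\mathbb ET_j^2\le\lambda\,\mathbb E\int N(N-1)^2d\mu\le2\lambda^3$.

Regard $F$ as an operator on $L^2(\mu)$. For $j\ne j'$ we have $\mathbb ER_{jj'}^2=\mathbb E\operatorname{tr}\big((F^*F)^2\big)$. The summands of $F$ are independent and centered. Each has operator norm at most $C\alpha$, by Schur's test, and squared Hilbert–Schmidt norm at most $C\alpha$. At most $3n^2$ terms of the expanded trace have nonzero mean, and each is at most $C\alpha^3$. Bounding the off-diagonal part of $R$ by its Frobenius norm, we obtain
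$$\mathbb E\|R\|\le4\lambda+C(n\lambda^3)^{1/2}+C(n^4\alpha^3)^{1/2}\le C\tau^{3/2}/n.$$

For the second bound, condition on the points indexed by $I_2\cup I_3$. For fixed $v$, the mean of the sum is at most $n(n\|R\|)^{1/2}$. By symmetrization and contraction, with independent random signs $\epsilon_i$, the expected supremum of the centered sum is at most
$$2\,\mathbb E\Big\|\sum_i\epsilon_ia(X_i)\Big\|_1\le2n(\operatorname{tr}R)^{1/2}\le2n(n\|R\|)^{1/2}.$$
Now take expectations. ∎

For $u\in(\mathbb R^d)^n$, let $N_u(r)=\#\{i:|u_i|>r\}$. Call $u$ *admissible* if $X+u$ is an exact embedding and $\max_i|u_i|\le c_0/8$. For a triple $t$ of distinct indices, write $s_t=\operatorname{sgn}\Delta(X_t)$. By (1), every admissible $u$ satisfies
$$s_t\,\ell(X_t;u_t)\ge-|\Delta(X_t)|-4\max_a|u_{t_a}|^2. \tag{3}$$
The next proposition shows that large displacements are much rarer than moderate ones.

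**Proposition 3.10.** *There are constants $\beta>0$, $\Lambda\ge2$ and $\tau_0$ such that, for $\tau_0\le\tau\le\sqrt n$, the following holds with probability at least $1-C\tau^{-1/4}$. For every admissible $u$ and every $r\ge\alpha$ with $N_u(r)\le\beta n$,*
$$N_u(\Lambda r)\le C\tau^{-1/4}N_u(r)+Cne^{-c\sqrt\tau}+C\log\tau. \tag{4}$$
*If in addition $\tau\ge\log^2n$ and $N_u(r)<c\tau$, then $N_u(\Lambda r)=0$.*

*Proof.* Split the indices into groups $I_1,I_2,I_3$ of size at least $n/4$. Fix a finite net of unit vectors, so fine that replacing a unit vector by its nearest net vector changes $\langle G_1,\cdot\rangle$ by at most $c_0$. It suffices to count the $i\in I_1$ for which $|u_i|>\Lambda r$ and $u_i/|u_i|$ has a given nearest net vector $e$. Call these indices *large*.

For $x\in M$, form the bipartite graph of pairs $(j,l)\in I_2\times I_3$ with $(x,X_j,X_l)\in E_e$. In expectation it has at least $c_1\tau/16$ edges and at most $C\tau^2/n$ pairs of adjacent edges. Its matching number $Z$ thus has mean at least $c_1\tau/32$.

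Changing one point decreases $Z$ by at most one, and these maximal decreases sum to at most $2Z$. For such functions, the inequality of McDiarmid and Reed [15] states that
$$\mathbb P(Z\le\mathbb EZ-s)\le\exp\Big(-\frac{s^2}{2(2\mathbb EZ+s/3)}\Big).$$
Hence a matching of size $q=\lfloor c_1\tau/64\rfloor$ exists with probability at least $1-e^{-c\tau}$. Let $b(x)$ be the indicator vector of the $2q$ vertices of the lexicographically first such matching, and put $b(x)=0$ if there is none. With probability at least $1-e^{-c\tau/2}$, at most $ne^{-c\tau/2}$ indices have $b(X_i)=0$.

Let $B=\{j\in I_2\cup I_3:|u_j|>r\}$, and let $i$ be large. If a matched pair of $X_i$ avoided $B$, then (3) would give
$$c_0|u_i|\le\alpha+Cr+\tfrac12c_0|u_i|,$$
which is impossible for a sufficiently large constant $\Lambda$. So either $b(X_i)=0$ or $\langle b(X_i),1_B\rangle\ge q$. This already proves the last claim.

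Apply Lemma 3.9 to $\psi=1_E$, and again with the last two coordinates and groups interchanged. This gives $a,R$ and $a',R'$ with
$$\langle b(x),1_B\rangle\le\langle a(x),1_{B\cap I_2}\rangle+\langle a'(x),1_{B\cap I_3}\rangle+C_0\tau|B|/n.$$
Choose $\beta$ so that the last term is at most $q/4$. With probability at least $1-C\tau^{-1/4}$, both $\|R\|$ and $\|R'\|$ are at most $\tau^{7/4}/n$. Chebyshev's inequality then gives, for all $B$ with $|B|\le\beta n$,
$$\mu\{x:\langle b(x),1_B\rangle\ge q/2\}\le C\tau^{-1/4}|B|/n. \tag{5}$$

We transfer (5) to the sample by the PAC-Bayesian margin argument [16]. Put $\chi(w,x)=1\{\langle w,b(x)\rangle\ge3q/4\}$ and $\pi(w)=\int\chi(w,x)\,d\mu(x)$. Given the points indexed by $I_2\cup I_3$,
$$\mathbb E\exp\Big(\sum_{i\in I_1}\chi(w,X_i)-2n\pi(w)\Big)\le1.$$
Integrate over $w\sim P_0=\mathcal N(0,\sqrt q\,I)$. Markov's inequality and the variational formula for relative entropy show that, with probability at least $1-1/\tau$, every law $P$ satisfies
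$$\mathbb E_P\sum_{i\in I_1}\chi(w,X_i)\le2n\,\mathbb E_P\pi(w)+\mathrm{KL}(P\|P_0)+\log\tau.$$
Take $P=\mathcal N(1_B,\sqrt q\,I)$, whose relative entropy is $|B|/(2\sqrt q)$. Each large $i$ with $b(X_i)\neq0$ contributes at least $1/2$ to the left side. The Gaussian variable $\langle w-1_B,b(x)\rangle$ exceeds $q/4$ with probability at most $e^{-\sqrt q/64}$. So $\mathbb E_P\pi$ is at most this number plus the bound in (5), and (4) follows. ∎

Infinitesimal rigidity allows us to halve the typical displacement.

**Proposition 3.11.** *For every $\varepsilon>0$ there are $K,\bar r>0$ such that the following holds with probability at least $1-\varepsilon$. If $u$ is admissible, $K/n^2\le r\le\bar r$ and $N_u(r)\le\beta n$, then there is a similarity $S$ for which $u'=S(X+u)-X$ satisfies*
$$\max_i|u'_i-u_i|\le Cr,\qquad N_{u'}(r/2)\le\beta n.$$

*Proof.* Let $\mathcal U$ be the set of regular triples in $(M^\circ)^3$. Let $\sigma$ be the measure on its ties given by surface measure divided by the length of the tangential gradient of $\Delta$. For $\psi\in C_c^\infty(\mathcal U)$ and $a\ne b$, the $(x_a,x_b)$-marginal of $\psi\sigma$ has a continuous density $\kappa_\psi^{ab}$. Moreover, the integral of $\alpha^{-1}\psi1_{\{0<\pm\Delta<\alpha\}}$ over the remaining variable converges uniformly to $\kappa_\psi^{ab}$ as $\alpha\to0$, for either sign. Both facts follow by using $\Delta$ as a local coordinate for that variable.

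Choose nonnegative $\psi_1,\psi_2,\dots\in C_c^\infty(\mathcal U)$ whose sets of positivity cover $\mathcal U$. Expanding the square gives
$$Q_s(V):=\int\psi_s\,\ell(x;(V(x_a))_a)^2\,d\sigma=\int V^\top A_sV\,dx+\iint V(x)^\top B_s(x,y)V(y)\,dx\,dy,$$
with continuous $A_s\succeq0$ and $B_s(x,y)=B_s(y,x)^\top$. Write $Q_s(V;\omega)$ for the right side with volume replaced by a measure $\omega$. The ties constructed in Lemma 3.8 show that, at each point of $M^\circ$, some finite sum of the $A_s$ is positive definite.

First, we prove a stability statement. Fix a metric for weak convergence of finite measures on $M$. For every $\gamma>0$ there is an integer $p$ with the following property:

> If $\omega$ is within $1/p$ of the volume measure, $|v|\le1$, and $Q_s(v;\omega)\le1/p$ for all $s\le p$, then $\int|v-W|^2d\omega\le\gamma$ for some infinitesimal similarity $W$ with $|W|\le1$ on $M$.

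Otherwise, take a counterexample $(v_p,\omega_p)$ for each $p$. Along a subsequence, $v_p\omega_p\to V\,dx$ and $v_pv_p^\top\omega_p\to(VV^\top+\Theta)\,dx$ weakly, where $|V|\le1$ and $\Theta\succeq0$. For every $s$,
$$Q_s(V)+\int\operatorname{tr}(A_s\Theta)\,dx\le0.$$
Hence $\Theta=0$ almost everywhere and $Q_s(V)=0$. Since $Q_s$ is positive semidefinite, $A_sV=-\int B_s(\cdot,y)V(y)\,dy$ almost everywhere. Summing over $s$ and inverting shows that $V$ has a continuous version on $M^\circ$. By Corollary 3.7, it is an infinitesimal similarity. Then $\int|v_p-V|^2d\omega_p\to0$, a contradiction.

We fix $\gamma=\beta/(32\Lambda^2\sup\rho)$ and the corresponding $p$.

Next, we compare sums over the margin window with these integrals. As in [17], we test only against bounded vectors, which permits a constant $\tau$. Put $w_i=1/\rho(X_i)$, $w_t=w_{t_1}w_{t_2}w_{t_3}$ and $\omega_n=n^{-1}\sum_iw_i\delta_{X_i}$. Almost surely, $\omega_n$ converges weakly to volume. For fixed $\tau$ and $\psi\in C_c^\infty(\mathcal U)$, either sign, and $a\ne b$,
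$$\mathbb E\sup_{z,z'\in[-1,1]^n}\Big|\frac1{n\tau}\sum_tw_t\psi(X_t)1_{\{0<\pm\Delta(X_t)<\alpha\}}z_{t_a}z'_{t_b}-\frac1{n^2}\sum_{i,j}w_iw_j\kappa^{ab}_\psi(X_i,X_j)z_iz'_j\Big|\le C_\psi\tau^{-1/4}+o(1). \tag{6}$$
To see this, assign the indices independently and uniformly to three groups. The sum over $t$ is $27$ times the average of its restrictions to triples with $t_a\in I_1$, $t_b\in I_2$ and the remaining index in $I_3$. By Lemma 3.9, integrating out the remaining point changes each restricted sum by at most $C_\psi n\tau^{3/4}$ in expected supremum. Averaging back and using the uniform convergence above gives (6).

Now let $u$ and $r$ be as in the statement, with $K\ge\tau$. Put $B=\{i:|u_i|>\Lambda r\}$ and $v_i=u_i1_{\{i\notin B\}}/(\Lambda r)$. On the event of Proposition 3.10, $|B|/n\le C\tau^{-1/4}+o(1)$.

Write $\ell_t=\ell(X_t;v_t)$ and $\zeta=\tau/K+4\Lambda\bar r$. If $0<|\Delta(X_t)|<\alpha$ and $t$ avoids $B$, then (3) gives $s_t\ell_t\ge-\zeta$. Since $\ell_t$ is bounded, every triple in the window satisfies
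$$\ell_t^2\le C|\ell_t|\le Cs_t\ell_t+C'\big(\zeta+1_{\{t\text{ meets }B\}}\big).$$
Multiply by $w_t\psi_s(X_t)/(n\tau)$ and sum over the window. After expansion in coordinates, each sum is a finite combination of sums of the form (6), where $z'\equiv1$ if only one index of $t$ is involved. Up to the errors in (6), the left side is $2Q_s(v;\omega_n)+o(1)$. The sum of the terms $s_t\ell_t$ consists only of such errors, because the two halves of the window have the same limit. Hence, for $s\le p$,
$$Q_s(v;\omega_n)\le C_p\big(\zeta+\tau^{-1/4}+\mathcal E_n\big),$$
where $\mathcal E_n\ge0$ does not depend on $u$ or $r$, and $\mathbb E\mathcal E_n\le C_p\tau^{-1/4}+o(1)$.

Choose $\tau$ large, then $K$ large and $\bar r$ small. With probability at least $1-\varepsilon$, the stability statement applies and $|B|\le\beta n/2$. We obtain $W(z)=b+Tz$ such that $|v_i-W(X_i)|\le1/(4\Lambda)$ for all but $\beta n/2$ indices. Its coefficients are bounded, since $|W|\le1$ on $M$ and $M$ spans $\mathbb R^d$.

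The similarity $Sz=e^{-\Lambda rT}z-\Lambda rb$ moves the points $X_i+u_i$ by at most $Cr$. For $i\notin B$ it gives $u_i'=\Lambda r(v_i-W(X_i))+O(r^2)$. For small $\bar r$, all but $\beta n$ of the $u_i'$ thus have length at most $r/2$. ∎

**Theorem 3.12.** *Suppose that $M$ affinely spans $\mathbb R^d$, and that $d<k(k+3)/2$ or $M$ is generic. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$. Every exact embedding $Y$ in $\mathbb R^d$ admits a similarity $S$ with*
$$\Big(\frac1n\sum_i|SY_i-X_i|^2\Big)^{1/2}\le\frac{C_\varepsilon}{n^2},\qquad \max_i|SY_i-X_i|\le\frac{e^{C_\varepsilon\sqrt{\log n}}}{n^2}.$$

*Proof.* Take $K$ and $\bar r$ from Proposition 3.11 with $\varepsilon/3$. By Corollary 3.6, with probability tending to one, every exact embedding has a similar copy $X+u$ with $\max_i|u_i|\le r$, for any fixed $r\in(0,\bar r]$. Apply Proposition 3.11 at the scales $r,r/2,r/4,\dots$. The total movement is at most $2Cr$, so the displacements stay admissible if $r$ is small. We arrive at an admissible $u$ with $N_u(K/n^2)\le\beta n$.

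For a large constant $\tau_*\ge K$, put
$$\tau_j=2^j\tau_*,\qquad r_j=\Lambda^j\tau_*/n^2,\qquad J=\lceil4\sqrt{\log_2n}\rceil+1.$$
The events of Proposition 3.10 for $\tau_j$, $0\le j\le J$, all hold with probability at least $1-\varepsilon/3$. On these events, $\beta_j=N_u(r_j)/n$ satisfies
$$\beta_{j+1}\le\tfrac12\,2^{-j/4}\beta_j+\tfrac12\,2^{-j(j+1)/8}+C\frac{\log n}n.$$
By induction, $\beta_j\le2^{-j(j-1)/8}+2C(\log n)/n$.

In particular, $N_u(r_J)=O(\log n)$, while $\tau_J\ge\log^2n$. The last claim of Proposition 3.10 gives $N_u(r_{J+1})=0$, which is the bound on the maximum. Finally,
$$\frac1n\sum_i|u_i|^2\le r_0^2+\sum_{j=0}^Jr_{j+1}^2\beta_j\le C_\varepsilon^2n^{-4},$$
because $\sum_j\Lambda^{2j}2^{-j(j-1)/8}$ converges and $\Lambda^{2J}(\log n)/n\to0$. ∎

This rate cannot be improved, even if $M$ and $\mu$ are known.

**Theorem 3.13.** *Suppose that $M$ affinely spans $\mathbb R^d$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $n$, every estimator $\hat Y\in(\mathbb R^d)^n$ based on the triplet comparisons satisfies*
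$$\mathbb P\Big(\inf_S\frac1n\sum_i|S\hat Y_i-X_i|\ge\frac{c_\varepsilon}{n^2}\Big)\ge1-\varepsilon.$$

*Proof.* In a chart $x(u)$ of $M^\circ$, let $\Phi=(1,x,|x|^2)$. Let $p$ be the largest integer such that $\Phi,\partial_1\Phi,\dots,\partial_1^{p-1}\Phi$ are linearly independent somewhere. On a small coordinate cube $\mathcal C$ around such a point, every linear function of $\Phi$ solves, along each $u_1$-line, a linear differential equation of order $p$ with uniformly bounded coefficients. If $\mathcal C$ is small enough, Rolle's theorem shows that on each line such a function either vanishes identically or has fewer than $p$ zeros.

Every gap involving $X_i$ is a linear function of $\Phi$ when the other points are fixed. As $X_i$ moves along one of these lines, the comparisons therefore take at most $Cn^2$ patterns. Consequently, any function $Z_i$ of the comparisons, the other points and independent randomness satisfies
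$$\mathbb P(X_i\in\mathcal C,\ |Z_i-X_i|\le s)\le Cn^2s. \tag{7}$$

Put $r=c_\varepsilon/n^2$. Using only $\hat Y$ and the first $\lfloor n/2\rfloor$ points, choose a similarity $S'$ whose mean error on these points is below $3r$, or the identity if there is none. Set $Z_i=S'\hat Y_i$.

Suppose that some $S$ has overall mean error below $r$. Then $T=S'S^{-1}$ moves the first half of the points by at most $C(1+\|T\|)r$ on average, where $\|\cdot\|$ is a norm on affine maps. By the law of large numbers, with probability tending to one, every affine map $A$ has mean length at least $c\|A\|$ on these points. Thus $\|T-\mathrm{id}\|\le Cr$, and $n^{-1}\sum_i|Z_i-X_i|\le Cr$.

On the other hand, (7) applies to each index in the second half. Take $s=c\varepsilon/n^2$. By Markov's inequality and the law of large numbers, with probability at least $1-\varepsilon/2$, at least $\mu(\mathcal C)n/8$ of these indices have $|Z_i-X_i|>s$. For small $c_\varepsilon$, the two conclusions are incompatible. ∎

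## 4. Concluding Remarks

- The threshold is quadratic in the intrinsic dimension. It covers all hypersurfaces of dimension at least two embedded in their own ambient space, and all surfaces in $\mathbb R^3$ and $\mathbb R^4$. The first non-identifiable surface appears when either dimension reaches five. For $k=10$, uniqueness holds up to dimension $64$ and can fail at $65$.

- Unit-norm data are never generic, since they satisfy a polynomial equation. On the unit sphere, the map $x\mapsto(x,xx^\top/2)$ turns an inner product $s$ into $s+s^2/4$ and so preserves every comparison. For normalized features, a sufficiently large embedding dimension therefore always destroys identifiability, while generic data remain identifiable in every finite dimension.

- After the coarse alignment of Corollary 3.6, the proof of the rate uses only triplets whose gap is at most $n^{-2+o(1)}$. These semi-hard triplets suffice to take the error from a small constant to the optimal order.

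- Theorem 3.12 assumes that the embedding dimension equals the dimension spanned by $M$, and its constants are not explicit. We do not claim that the factor $e^{C\sqrt{\log n}}$ in the maximum error is sharp, and we have not classified the exceptional manifolds above the threshold.
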